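# Truthful Elicitation of Imprecise Forecasts without Communication, and Its Exact Cost in Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Several impossibility theorems rule out strictly proper scoring rules for sets of probabilities. Singh, Chau and Muandet avoided them by letting a decision-maker prescribe, at random, how the forecaster resolves ambiguity. We show that neither the prescription nor the randomization is needed when the uncertain experiment can be repeated. We construct one deterministic rule, with payments in $[0,1]$, that strictly elicits every closed set of distributions from every forecaster who gives the worst case at least a fixed positive weight. The rule reads more than $t$ outcomes with probability $O(t^{-1/2})$. With three or more possible outcomes this rate is optimal, even for a forecaster known to use the maxmin rule or a given Hurwicz rule. More generally, payments with bounded $a$-th moment and sample sizes with bounded $b$-th moment suffice if and only if $1/a+1/(2b)>1$. For a binary event and a known Hurwicz rule of positive index, exactly two observations are needed.

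## 1 Introduction

A strictly proper scoring rule makes honesty the unique best policy for a forecaster whose belief is one probability distribution (Gneiting and Raftery, 2007). Many forecasters know less than that. An engineer may only be able to bound the defect rates of a production line. A learner may know the possible deployment environments without knowing which one it will meet. Such a belief is a set $\mathcal P$ of distributions, and a decision-maker (DM) would like to pay for an honest report of the whole set.

Seidenfeld et al. (2012) showed that real-valued scores cannot do this, and Mayo-Wilson and Wheeler (2016) and Schoenfield (2017) proved related results. Singh et al. (2025) proposed a way around the obstruction. Their DM announces a distribution over *aggregation rules*, which turn a set of expected scores into a number. The forecaster evaluates reports by averaging over these rules. Singh et al. also suggested that no deterministic score can be strictly proper.

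That proposal relies on the forecaster adopting the announced criterion. A forecaster with her own attitude to ambiguity need not do so, and the DM may not know what that attitude is. The original problem therefore remains: is there a score that makes such a forecaster want to tell the truth?

We solve this problem for repeatable experiments. The forecaster believes that outcomes are drawn independently from one fixed, unknown $p\in\mathcal P$, as in both examples above. The DM may inspect several outcomes before paying. A large sample easily gives approximate honesty. The difficulty is exact and strict propriety, because a lie can be smaller than any sampling error.

**Our contributions.**

- We determine what a fixed sample can achieve. One observation fails for every aggregation rule that respects changes of utility scale, which confirms the suggestion of Singh et al. for these rules. Two observations suffice for a binary event. With three outcomes, no bounded sample suffices for a maxmin forecaster.
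- We construct a deterministic, bounded score, continuous in the report, that is strictly proper for all closed sets and for a large class of attitudes at once (Theorem 4.3). With unbounded penalties, one score serves all Hurwicz rules of positive index and all full-support Bayesian averages (Theorem 4.5).
- We prove a matching lower bound on the sample size (Theorem 5.1) and find the exact trade-off between payments and observations (Theorem 5.2). With three or more outcomes, knowing the forecaster's Hurwicz index does not improve this trade-off.

Section 2 sets up the model. Section 3 treats fixed samples, Section 4 gives the construction, and Section 5 shows that it is optimal. Sections 6 and 7 discuss earlier work and limitations. All proofs are in the appendix.

## 2 Preliminaries

Let $\mathcal O$ be a finite set of $n\ge2$ outcomes. Let $\Delta\subset\mathbb R^n$ be its probability simplex, with the Euclidean norm, and write $\delta_o$ for a point mass.

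A *belief* or *report* is a nonempty closed subset of $\Delta$. It is a *credal set* if it is convex, and *finitely generated* if it is a polytope. Under $\mathbb P_p$ and $\mathbb E_p$, the outcomes $o_1,o_2,\dots$ are independent with law $p$.

### 2.1 Sequential Scoring Rules

**Definition 2.1.** A *scoring rule* assigns to each report $\mathcal Q$ a stopping time $\tau_{\mathcal Q}\ge1$ and a real payment $S_{\mathcal Q}$ determined by $o_1,\dots,o_{\tau_{\mathcal Q}}$. The stopping time must be almost surely finite under every $p\in\Delta$. A *randomized* rule may also use a seed independent of the outcomes, while a *deterministic* rule may not. The *expected payment* is
$$g_{\mathcal Q}(p)=\mathbb E_p[S_{\mathcal Q}],$$
where the expectation includes the seed.

Except in Theorem 4.5, we assume that $\sup_p\mathbb E_p|S_{\mathcal Q}|<\infty$ for each $\mathcal Q$. All our impossibility results allow randomized rules.

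### 2.2 Aggregation Rules

**Definition 2.2.** An *aggregation rule* $\rho$ assigns to each belief $\mathcal P$ and each Borel function $g:\mathcal P\to[-\infty,\infty)$ that is bounded above a value $\rho_{\mathcal P}[g]$ satisfying
$$\inf_{\mathcal P}g\le\rho_{\mathcal P}[g]\le\sup_{\mathcal P}g.\tag{1}$$
A scoring rule is *strictly proper for $\rho$* on a class of beliefs if
$$\rho_{\mathcal P}[g_{\mathcal P}]>\rho_{\mathcal P}[g_{\mathcal Q}]\qquad\text{for all }\mathcal P\ne\mathcal Q\text{ in the class.}$$

Condition (1) is a weak form of Pareto efficiency. The *Hurwicz rule* of index $\alpha$ is $\alpha\inf_{\mathcal P}g+(1-\alpha)\sup_{\mathcal P}g$, and the *maxmin rule* is the case $\alpha=1$. We use two classes that contain these rules.

**Definition 2.3.** An aggregation rule is

- *$\alpha$-cautious*, for $\alpha\in(0,1]$, if $\rho_{\mathcal P}[g]\le\alpha\inf_{\mathcal P}g+(1-\alpha)\sup_{\mathcal P}g$ for all $\mathcal P$ and all bounded $g$;
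- *range-based* if there is a continuous $W$ with $\rho_{\mathcal P}[g]=W(\inf_{\mathcal P}g,\sup_{\mathcal P}g)$ for all $\mathcal P$ and all bounded $g$.

Caution requires no linearity, continuity or consistency between beliefs. It holds for every Hurwicz rule of index at least $\alpha$. It also holds for every mixture that gives weight at least $\alpha$ to the worst case and the rest to an arbitrary prior on $\mathcal P$ (cf. Hodges and Lehmann, 1952). Range-based rules are the continuous criteria of the kind axiomatized by Arrow and Hurwicz (1972).

## 3 Scoring with a Fixed Number of Observations

With one observation every $g_{\mathcal Q}$ is affine, and affine payments cannot separate belief from attitude. Consider a maxmin forecaster with probability interval $[0.4,0.6]$ and a Hurwicz forecaster of index $3/4$ with interval $[0.3,0.7]$. They give every bet on the event the same value, so no mechanism built from such bets can make both strictly truthful. This identification problem is well known (Siniscalchi, 2006).

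Knowing the attitude does not rescue a single observation.

**Proposition 3.1.** *Suppose that $\rho_{\mathcal P}[Ag+B]=A\rho_{\mathcal P}[g]+B$ for all $A>0$ and $B\in\mathbb R$. Then no rule with $\tau_{\mathcal Q}\equiv1$ is strictly proper for $\rho$ on credal sets.*

No continuity of the score is assumed. For a binary event, a second observation removes the obstruction.

**Proposition 3.2.** *Let $\mathcal O=\{0,1\}$ and $\alpha\in(0,1]$. Write a credal set as an interval $[c-r,c+r]$ for the probability of $1$. The payment*
$$S=-\tfrac{\alpha}{2}r^4-(1-r^2)(o_1-c)(o_2-c)$$
*is strictly proper on credal sets for the Hurwicz rule of index $\alpha$.*

This does not extend to three outcomes, even if the sample size and the scale of payments may depend arbitrarily on the report.

**Theorem 3.3.** *Let $n\ge3$, and let a rule be strictly proper on credal sets for the maxmin rule. Then some credal set $\mathcal Q$ satisfies*
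$$\sum_{k\ge0}2^k\sup_p\mathbb E_p\big[|S_{\mathcal Q}|\mathbf 1\{\tau_{\mathcal Q}\ge4^k\}\big]=\infty.$$
*In particular, $\tau_{\mathcal Q}$ is unbounded.*

## 4 Strictly Proper Scores without Communication

We first choose the expected payment and then realize it exactly from finitely many outcomes.

### 4.1 The Expected Payment

Let $d$ be a bounded metric that induces the topology of $\Delta$, and let $\nu$ be a probability measure on $\Delta$ with full support. Define
$$w(\mathcal Q)=\int d(x,\mathcal Q)\,\nu(dx),\qquad f_{\mathcal Q}(p)=\frac\alpha2\,w(\mathcal Q)-d(p,\mathcal Q).\tag{2}$$
The first term rewards a small report. The second penalizes a report that misses the true distribution. The function $f_{\mathcal P}$ is constant on $\mathcal P$, so an honest forecaster faces no ambiguity about her expected payment.

**Lemma 4.1.** *Suppose that $g_{\mathcal Q}=Af_{\mathcal Q}+B$ for constants $A>0$ and $B$. Let $\rho$ be $\alpha$-cautious, let $\mathcal P\neq\mathcal Q$, and put $e=\sup_{p\in\mathcal P}d(p,\mathcal Q)$. Then*
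$$\rho_{\mathcal P}[g_{\mathcal P}]-\rho_{\mathcal P}[g_{\mathcal Q}]\ge\frac{A\alpha}{2}\Big(e+\int\big(d(x,\mathcal P)+e-d(x,\mathcal Q)\big)\,\nu(dx)\Big)>0.$$

### 4.2 The Rule

Fix $\beta>0$. Put $m=\lceil\beta\rceil$ and $N_k=\lceil2^{k/\beta}\rceil$. The main case is $\beta=1/2$, where $m=1$ and $N_k=4^k$. Define
$$\sigma(p)=\sum_op(o)^{m+1},\qquad\Phi_o(p)=\frac{p(o)^{m+1}}{\sigma(p)},\qquad\eta(p)=(1-\sigma(p))^m.$$
The map $\Phi$ is a homeomorphism of $\Delta$. In (2) we use the metric $d(p,q)=\|\Phi(p)-\Phi(q)\|$. The derivative of $\Phi$ vanishes at the point masses. This is what allows a deterministic rule to work near them, where the data contain almost no randomness. Set
$$\Lambda_{\mathcal Q}(p)=\sum_o\Phi_o(p)f_{\mathcal Q}(\delta_o),\qquad R_{\mathcal Q}=\Lambda_{\mathcal Q}+\frac{f_{\mathcal Q}-\Lambda_{\mathcal Q}}{\eta},\tag{3}$$
where the fraction is defined to be $0$ at point masses.

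Let $[N]=\{1,\dots,N\}$. Given a sample of size $N_k$, write $\hat p_I$ for the empirical distribution of the outcomes indexed by $I\subseteq[N_k]$. For $F:\Delta\to\mathbb R$, put $D_0^F=F(\hat p_{[1]})$ and
$$D_k^F=F(\hat p_{[N_k]})-\binom{N_k}{N_{k-1}}^{-1}\sum_{I\subseteq[N_k],\ |I|=N_{k-1}}F(\hat p_I),\qquad k\ge1.\tag{4}$$

Fix a linear order on $\mathcal O$. After receiving the report $\mathcal Q$, the DM proceeds as follows.

1. Read up to $m$ blocks of $m+1$ outcomes. As soon as a block is constant, with value $o$, stop and pay $f_{\mathcal Q}(\delta_o)$.
2. Otherwise, read disjoint pairs of outcomes until a strictly increasing pair appears. Let $K$ be the number of strictly decreasing pairs seen before it.
3. Read $N_K$ fresh outcomes and pay $2^{K+1}D_K^{R_{\mathcal Q}}$, computed from those outcomes.

Step 2 is the device of von Neumann (1951). Step 3 combines a subsampling estimate of Nacu and Peres (2005) with the debiasing method of McLeish (2011) and Rhee and Glynn (2015).

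**Proposition 4.2.** *This rule satisfies $g_{\mathcal Q}=f_{\mathcal Q}$ on all of $\Delta$. There is a constant $C=C(n,\beta)$ such that, for all $\mathcal Q$, $p$ and $t\ge1$,*
$$\mathbb P_p(\tau>t)\le Ct^{-\beta},\qquad|S_{\mathcal Q}|\le C\,2^{K(1-1/(2\beta))},$$
*where $K=0$ if the rule stops in Step 1.*

Taking $\beta=1/2$ and rescaling the payments gives our main positive result.

**Theorem 4.3.** *For every finite $\mathcal O$ and every $\alpha\in(0,1]$ there is a deterministic scoring rule with the following properties.*

1. *It is strictly proper on all nonempty closed subsets of $\Delta$, simultaneously for all $\alpha$-cautious aggregation rules.*
2. *Its payments lie in $[0,1]$. For each stopped sequence of outcomes, the payment is continuous in the report for the Hausdorff metric.*
3. *Its stopping time depends on neither the report nor $\alpha$, and $\sup_p\mathbb P_p(\tau>t)\le C_n/\sqrt t$.*

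The theorem covers nonconvex beliefs. With repeated outcomes, "the bias is $0.3$ or $0.7$" and "the bias lies in $[0.3,0.7]$" are different statements, and the rule distinguishes them.

### 4.3 Other Attitudes and Outcome Spaces

Bounded payments require a lower bound on caution.

**Proposition 4.4.** *No rule with payments in $[0,1]$ is strictly proper on credal sets for a family of Hurwicz rules whose indices have infimum $0$.*

The restriction disappears if expected penalties may be infinite, as they may be for the logarithmic score. Call $\rho$ *sensitive* if $\rho_{\mathcal P}[g]=-\infty$ whenever $g=-\infty$ on a nonempty relatively open subset of $\mathcal P$. Every Hurwicz rule of positive index is sensitive. So is averaging against any prior with support $\mathcal P$, which includes the utilitarian rule.

**Theorem 4.5.** *There is a deterministic rule that is strictly proper on credal sets for all sensitive aggregation rules simultaneously. It uses the stopping time of Theorem 4.3. Its payments are real and uniformly bounded above, and its expected payments take values in $[-\infty,\infty)$.*

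If the DM has a fair coin, the outcome space need not be finite.

**Proposition 4.6.** *Let $\mathcal O$ be a separable metric space and let $\alpha\in(0,1]$. There is a randomized rule, with payments in $[0,1]$ and $\mathbb P_p(\tau>t)\le t^{-1/2}$, that is strictly proper for all $\alpha$-cautious aggregation rules on all nonempty weakly closed sets of Borel probability measures on $\mathcal O$.*

## 5 The Cost of Strict Propriety

The function $f_{\mathcal Q}$ has a kink at the boundary of $\mathcal Q$, and kinks are expensive to estimate without bias. One might hope that a smoother score, tailored to one known attitude, would need fewer observations. The next theorem excludes this.

**Theorem 5.1.** *Let $n\ge3$. Suppose that a possibly randomized rule is strictly proper on finitely generated credal sets for some range-based aggregation rule. Then*
$$\sup_{\mathcal Q,p}\mathbb E_p\big[|S_{\mathcal Q}|\sqrt{\tau_{\mathcal Q}}\big]=\infty.\tag{5}$$
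*If its payments lie in $[0,1]$, then also*
$$\limsup_{t\to\infty}\ \sqrt t\ \sup_{\mathcal Q,p}\mathbb P_p(\tau_{\mathcal Q}>t)>0.\tag{6}$$

The proof shows that incentives force a kink. Each small corner of a generic polygon must contain a best or worst case for the honest report, since otherwise a change of that corner would go unnoticed. On thin polygons with many corners, the honest expected payment is therefore almost constant. In the limit we obtain a function that is constant on a segment. For a suitable segment, strict propriety makes it fall linearly beyond an endpoint. A rule violating (5) or (6) cannot produce such a limit.

For $a\in[1,\infty]$ and $b\in(0,\infty)$, say that a rule has *finite $(a,b)$-cost* if
$$\sup_{\mathcal Q,p}\|S_{\mathcal Q}\|_{L^a(\mathbb P_p)}<\infty\qquad\text{and}\qquad\sup_{\mathcal Q,p}\mathbb E_p[\tau_{\mathcal Q}^b]<\infty.$$

**Theorem 5.2.** *For $n\ge3$ the following are equivalent.*

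1. $\dfrac1a+\dfrac1{2b}>1$.
2. *For every $\alpha\in(0,1]$, some deterministic rule of finite $(a,b)$-cost is strictly proper on all nonempty closed sets for all $\alpha$-cautious aggregation rules.*
3. *Some possibly randomized rule of finite $(a,b)$-cost is strictly proper on finitely generated credal sets for at least one range-based aggregation rule.*

For example, a bounded expected sample size is compatible with a bounded $a$-th moment of the payments exactly when $a<2$.

## 6 Related Work

The closest work is Singh et al. (2025), from which we take the use of aggregation rules to define propriety. Their score needs one observation and averages over rules chosen by the DM. That average is taken outside the aggregation, so Proposition 3.1 and Theorem 5.1 do not apply to it. Seidenfeld et al. (2012) obtain strict propriety with lexicographic scores. Fröhlich and Williamson (2024), Bailie and Derr (2025) and Schervish et al. (2025) study elicitation under the maxmin criterion. Konek (2023) scores imprecise models by balancing two kinds of error. Formula (2) is in the spirit of that balance and of the interval score (Winkler, 1972), with the unobserved distribution in place of the outcome.

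In economics, Klibanoff et al. (2014) separate perceived ambiguity from attitude using preferences over bets on infinite sequences of outcomes. Bose and Daripa (2022) identify the Hurwicz index with constructed ambiguous acts, and Abdellaoui et al. (2024) give a choice-based method for eliciting the probability interval of an event. Scores based on several observations were studied for properties of a precise distribution by Casalaina-Martin et al. (2017). Johnson et al. (2024) use pairs of labels to learn second-order uncertainty.

Exact simulation from an unknown coin is the subject of Bernoulli factories (Keane and O'Brien, 1994), which Dughmi et al. (2017) used to obtain exact incentive compatibility in mechanism design. The $t^{-1/2}$ tail for Lipschitz functions of one coin is due to Nacu and Peres (2005, Proposition 10), and Lemma A.1 adapts their argument. Holtz et al. (2011) derive smoothness from tail bounds through a dyadic decomposition, and Lemma A.2 follows that idea. These results concern a given target function. In our lower bounds the designer may choose the target, and the main task is to show that every strictly proper choice is nonsmooth.

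## 7 Discussion

For repeatable experiments, an entire set of distributions can be elicited exactly, without knowing or dictating the forecaster's attitude to ambiguity. The price is an unbounded sample, and Theorem 5.2 determines that price in terms of moments. If a hard cap $T$ is required, the DM can stop the rule of Theorem 4.3 at time $T$ and pay zero if it has not finished. Expected payments then change by $O(T^{-1/2})$, so the proof of Lemma 4.1 shows that a cautious forecaster gains at most $O(T^{-1/2})$ by lying.

The results have two limits. The positive results assume that one distribution governs all the observations, and we make no claim about distributions that drift within $\mathcal P$. The lower bound concerns range-based aggregation, and it leaves open cheaper scores for other known attitudes, such as a fixed second-order prior.

## References

- Abdellaoui, M., Colo, P. and Hill, B. (2024). Eliciting multiple prior beliefs. Working paper.
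- Arrow, K. and Hurwicz, L. (1972). An optimality criterion for decision-making under ignorance. In *Uncertainty and Expectations in Economics*.
- Bailie, J. and Derr, R. (2025). Property elicitation on imprecise probabilities. arXiv:2507.05857.
- Bose, S. and Daripa, A. (2022). Eliciting ambiguous beliefs using constructed ambiguous acts: Alpha-maxmin. *J. Math. Econ.* 103.
- Casalaina-Martin, S., Frongillo, R., Morgan, T. and Waggoner, B. (2017). Multi-observation elicitation. *COLT*.
- Dughmi, S., Hartline, J., Kleinberg, R. and Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. *STOC*.
- Fröhlich, C. and Williamson, R. (2024). Scoring rules and calibration for imprecise probabilities. arXiv:2410.23001.
- Gneiting, T. and Raftery, A. (2007). Strictly proper scoring rules, prediction, and estimation. *JASA* 102.
- Hodges, J. and Lehmann, E. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23.
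- Holtz, O., Nazarov, F. and Peres, Y. (2011). New coins from old, smoothly. *Constr. Approx.* 33.
- Johnson, D., Tarlow, D., Duvenaud, D. and Maddison, C. (2024). Experts don't cheat: Learning what you don't know by predicting pairs. *ICML*.
- Keane, M. and O'Brien, G. (1994). A Bernoulli factory. *ACM TOMACS* 4.
- Klibanoff, P., Mukerji, S. and Seo, K. (2014). Perceived ambiguity and relevant measures. *Econometrica* 82.
- Konek, J. (2023). Evaluating imprecise forecasts. *ISIPTA*.
- Mayo-Wilson, C. and Wheeler, G. (2016). Scoring imprecise credences: A mildly immodest proposal. *Philos. Phenomenol. Res.* 93.
- McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* 17.
- Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.
- Parthasarathy, K. R. (1967). *Probability Measures on Metric Spaces*. Academic Press.
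- Rhee, C.-H. and Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
- Schervish, M., Seidenfeld, T., Gong, R., Kadane, J. and Stern, R. (2025). Elicitation for sets of probabilities and distributions. *ISIPTA*.
- Schoenfield, M. (2017). The accuracy and rationality of imprecise credences. *Noûs* 51.
- Seidenfeld, T., Schervish, M. and Kadane, J. (2012). Forecasting with imprecise probabilities. *Int. J. Approx. Reason.* 53.
- Singh, A., Chau, S. L. and Muandet, K. (2025). Truthful elicitation of imprecise forecasts. arXiv:2503.16395.
- Siniscalchi, M. (2006). A behavioral characterization of plausible priors. *J. Econ. Theory* 128.
- von Neumann, J. (1951). Various techniques used in connection with random digits. *NBS Appl. Math. Ser.* 12.
- Winkler, R. (1972). A decision-theoretic approach to interval estimation. *JASA* 67.

# Appendix

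## A Supporting Lemmas

### A.1 Unbiased payments for Lipschitz functions

Let $\varphi$ map $\mathcal O$ measurably into the unit ball of a separable Hilbert space. Write $\bar\varphi(p)=\mathbb E_p\varphi(o_1)$, and let $\varphi_I$ be the average of $\varphi(o_i)$ over $i\in I$. Define $D_k^F$ as in (4), with $\varphi_I$ in place of $\hat p_I$. The setting of Section 4.2 is the case $\varphi(o)=\delta_o$.

**Lemma A.1.** *Let $F$ be $L$-Lipschitz on the closed convex hull of $\varphi(\mathcal O)$. Then $|D_k^F|\le L/\sqrt{N_{k-1}}$ for $k\ge1$. If $K$ is independent of the sample and $\mathbb P(K=k)=2^{-k-1}$ for $k\ge0$, then*
$$\mathbb E_p[2^{K+1}D_K^F]=F(\bar\varphi(p)).$$

*Proof.* Fix the sample, and choose $I\subseteq[N_k]$ uniformly among sets of size $N_{k-1}$. The vectors $\varphi(o_i)$ have empirical variance at most $1$. The variance formula for sampling without replacement therefore gives
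$$\mathbb E_I\|\varphi_I-\varphi_{[N_k]}\|^2\le1/N_{k-1}.$$
The bound on $D_k^F$ follows from the Lipschitz property and Cauchy–Schwarz.

Put $B_k=\mathbb E_pF(\varphi_{[N_k]})$. Then $\mathbb E_pD_0^F=B_0$ and $\mathbb E_pD_k^F=B_k-B_{k-1}$. Also $|B_k-F(\bar\varphi(p))|\le L/\sqrt{N_k}$. Since $\sum_kN_k^{-1/2}<\infty$, the payment is integrable, and its expectation is $\sum_k\mathbb E_pD_k^F=\lim_kB_k=F(\bar\varphi(p))$. ∎

### A.2 Smoothness of expected payments

Let $n\ge3$. Fix a closed two-dimensional disc $\mathbb D\subset\Delta$ of radius $1/(2n)$ centred at the uniform distribution. Every $p\in\mathbb D$ satisfies $p(o)\ge1/(2n)$ for all $o$. Interiors and boundaries of subsets of $\mathbb D$ are taken in its plane.

Fix a scoring rule and a report $\mathcal Q$. For a word $\mathbf o\in\mathcal O^t$, write $p^{\mathbf o}=\prod_ip(o_i)$. Let $c(\mathbf o)$ be the average over the seed of $S_{\mathcal Q}\mathbf 1\{\tau_{\mathcal Q}=t\}$ when the first $t$ outcomes are $\mathbf o$. Define
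$$g_{\mathcal Q,k}(p)=\sum_{4^k\le|\mathbf o|<4^{k+1}}c(\mathbf o)p^{\mathbf o},\qquad\mu_{\mathcal Q,k}(p)=2^k\sum_{4^k\le|\mathbf o|<4^{k+1}}|c(\mathbf o)|p^{\mathbf o},$$
and $M_{\mathcal Q,k}=\max_\Delta\mu_{\mathcal Q,k}$. Each $g_{\mathcal Q,k}$ is a polynomial, $g_{\mathcal Q}=\sum_kg_{\mathcal Q,k}$, and
$$2^k|g_{\mathcal Q,k}(p)|\le\mu_{\mathcal Q,k}(p)\le2^k\,\mathbb E_p\big[|S_{\mathcal Q}|\mathbf 1\{4^k\le\tau_{\mathcal Q}<4^{k+1}\}\big].\tag{7}$$

**Lemma A.2.** *Let $p\in\mathbb D$, and let $v$ be a unit vector parallel to $\mathbb D$. For every $z\in\mathbb C$,*
$$|g_{\mathcal Q,k}(p+zv)|\le2^{-k}\sqrt{M_{\mathcal Q,k}\,\mu_{\mathcal Q,k}(p)}\ \exp(4n\,4^k|z|^2).\tag{8}$$
*Consequently $|\partial_vg_{\mathcal Q,k}(p)|\le e^{4n}M_{\mathcal Q,k}$.*

*Proof.* Since $\sum_ov(o)=0$,
$$Z:=\sum_o\frac{|p(o)+zv(o)|^2}{p(o)}=1+|z|^2\sum_o\frac{v(o)^2}{p(o)}\in[1,\,1+2n|z|^2].$$
The vector $q(o)=|p(o)+zv(o)|^2/(Zp(o))$ belongs to $\Delta$. Cauchy–Schwarz over the words with $4^k\le|\mathbf o|<4^{k+1}$ gives
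$$|g_{\mathcal Q,k}(p+zv)|^2\le\Big(\sum|c(\mathbf o)|p^{\mathbf o}\Big)\Big(\sum|c(\mathbf o)|Z^{|\mathbf o|}q^{\mathbf o}\Big)\le4^{-k}\mu_{\mathcal Q,k}(p)\,M_{\mathcal Q,k}\,e^{8n4^k|z|^2}.$$
This is (8). The derivative bound is Cauchy's estimate on the circle $|z|=2^{-k}$. ∎

## B Proof of Results in Section 3

### B.1 Proof of Proposition 3.1

Suppose that such a rule exists. Restrict attention to a segment of $\Delta$, parametrized affinely by $x\in[0,1]$. Every $g_{\mathcal Q}$ is affine in $x$. Write $g_x$ for $g_{\{x\}}$. By (1), strict propriety for singleton beliefs says that
$$g_x(x)>g_{\mathcal Q}(x)\qquad\text{for }\mathcal Q\ne\{x\}.\tag{9}$$
Applying (9) to pairs of singletons shows that the slope of $g_x$ is strictly increasing in $x$. These slopes therefore have one nonzero sign on some interval $\mathcal P=[l,u]$ with $l<u$. After reversing the parametrization if necessary, they are positive on $\mathcal P$.

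Let $y=\rho_{\mathcal P}[x\mapsto x]\in[l,u]$. Every nondecreasing affine $g$ satisfies $\rho_{\mathcal P}[g]=g(y)$. If $g_{\mathcal P}$ is nondecreasing, then (9) gives
$$\rho_{\mathcal P}[g_{\mathcal P}]=g_{\mathcal P}(y)<g_y(y)=\rho_{\mathcal P}[g_y].$$
If it is decreasing, then
$$\rho_{\mathcal P}[g_{\mathcal P}]\le g_{\mathcal P}(l)<g_l(l)=\min_{\mathcal P}g_l\le\rho_{\mathcal P}[g_l].$$
Both cases contradict propriety. ∎

### B.2 Proof of Proposition 3.2

The expected payment is $-\frac\alpha2r^4-(1-r^2)(p-c)^2$. Let the belief be $[c_0-r_0,c_0+r_0]$, and put $h=|c-c_0|$. The Hurwicz value of the report is
$$-\tfrac\alpha2r^4-(1-r^2)\big(\alpha(r_0+h)^2+(1-\alpha)(h-r_0)_+^2\big).$$
For each $r\le1/2$, this is strictly decreasing in $h\ge0$. At $h=0$ it equals
$$\alpha\big(\tfrac12r_0^4-r_0^2-\tfrac12(r^2-r_0^2)^2\big),$$
which is uniquely maximized at $r=r_0$. ∎

### B.3 Proof of Theorem 3.3

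Suppose that the series converges for every credal set $\mathcal Q$. By (7), $\sum_kM_{\mathcal Q,k}<\infty$. By Lemma A.2, each $g_{\mathcal Q}$ is then continuously differentiable on $\operatorname{int}\mathbb D$.

For credal sets in $\operatorname{int}\mathbb D$, put $G(\mathcal Q)=\min_{\mathcal Q}g_{\mathcal Q}$. If $\mathcal P\subsetneq\mathcal Q$, then
$$G(\mathcal P)>\min_{\mathcal P}g_{\mathcal Q}\ge G(\mathcal Q).\tag{10}$$

*Step 1: the expected payment is constant on curved boundaries.* Let $\mathcal Q\subset\operatorname{int}\mathbb D$ have nonempty interior and no segment in its boundary. We claim that $g_{\mathcal Q}=G(\mathcal Q)$ on $\partial\mathcal Q$.

Otherwise $g_{\mathcal Q}>G(\mathcal Q)$ on an open neighbourhood $U$ of some $z\in\partial\mathcal Q$. Take points $z_j\notin\mathcal Q$ tending to $z$, and let $\mathcal Q_j=\operatorname{co}(\mathcal Q\cup\{z_j\})$.

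For large $j$ we have $\mathcal Q_j\setminus\mathcal Q\subset U$. If not, a subsequence of points $y_j\in\mathcal Q_j\setminus(\mathcal Q\cup U)$ converges to some $y\in\mathcal Q$ with $y\ne z$. Each $y_j$ lies between $z_j$ and a point of $\mathcal Q$, so convexity implies that $[y_j,z_j]$ misses $\mathcal Q$. The limit segment $[y,z]$ then lies in $\partial\mathcal Q$, which is excluded.

For large $j$, strict propriety now gives $G(\mathcal Q_j)>\min_{\mathcal Q_j}g_{\mathcal Q}=G(\mathcal Q)$. This contradicts (10).

*Step 2: a family with dense corners.* Use orthonormal coordinates centred at the centre of $\mathbb D$. Enumerate the rationals in $[-2,2]$ as $q_1,q_2,\dots$, and put
$$B=\Big\{(x,y):|y|+x^2+\sum_{i\ge1}2^{-i}|x-q_i|\le3\Big\}.$$
This compact convex set has the origin in its interior. Its boundary contains no segment and has a dense set of corners. Choose $s_0>0$ with $s_0B\subset\operatorname{int}\mathbb D$, and put $H(s)=G(sB)$ for $0<s<s_0$.

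By Step 1, $g_{sB}=H(s)$ on $\partial(sB)$. At a corner the two one-sided tangents are linearly independent, so the gradient of $g_{sB}$ vanishes there. By continuity it vanishes on the whole boundary. Every point of $(s+h)B\setminus sB$ is within $O(h)$ of that boundary. Hence, for each $s$,
$$H(s)>H(s+h)>\min_{(s+h)B}g_{sB}\ge H(s)-o(h)\qquad(h\downarrow0).$$
Thus $H$ is strictly decreasing and has right derivative zero everywhere.

*Step 3: contradiction.* Let $E_j$ be the set of $s$ such that $H(s)-H(s+h)\le h$ whenever $0<h<1/j$ and $s+h<s_0$. These sets cover $(0,s_0)$. By Baire's theorem, some $E_j$ is dense in an open interval $J$ of length less than $1/j$.

For $s<s'$ in $J$, let $s''\in E_j\cap J$ increase to $s$. Then
$$0<H(s)-H(s')\le H(s'')-H(s')\le s'-s''\to s'-s.$$
So $H$ is Lipschitz on $J$. Its derivative is zero almost everywhere, so it is constant on $J$. This contradicts strict monotonicity. ∎

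## C Proof of Results in Section 4

### C.1 Proof of Lemma 4.1

On $\mathcal P$, the function $f_{\mathcal P}$ equals $\frac\alpha2w(\mathcal P)$. By (1),
$$\rho_{\mathcal P}[g_{\mathcal P}]=A\tfrac\alpha2w(\mathcal P)+B.$$
On the other hand, $\inf_{\mathcal P}f_{\mathcal Q}=\frac\alpha2w(\mathcal Q)-e$ and $\sup_{\mathcal P}f_{\mathcal Q}\le\frac\alpha2w(\mathcal Q)$. Caution gives
$$\rho_{\mathcal P}[g_{\mathcal Q}]\le A\big(\tfrac\alpha2w(\mathcal Q)-\alpha e\big)+B.$$
Subtracting proves the first inequality.

The triangle inequality gives $d(x,\mathcal Q)\le d(x,\mathcal P)+e$, so the integrand is nonnegative. This proves positivity when $e>0$. If $e=0$, then $\mathcal P\subsetneq\mathcal Q$. The integrand is continuous and positive at every point of $\mathcal Q\setminus\mathcal P$. Its integral is positive because $\nu$ has full support. ∎

### C.2 Proof of Proposition 4.2

Constants $C$ depend only on $n$ and $\beta$. The function $f_{\mathcal Q}$ is $1$-Lipschitz for $d$, and $|f_{\mathcal Q}|\le\sqrt2$.

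Put $\zeta(p)=1-\max_op(o)$. Since $(1-\zeta)^{m+1}\le\sigma\le1-\zeta$,
$$\zeta\le1-\sigma\le(m+1)\zeta.$$
It follows that
$$\zeta^m\le\eta\le C\zeta^m,\qquad\|\nabla\eta\|\le C\zeta^{m-1}.\tag{11}$$

*The function $R_{\mathcal Q}$ is Lipschitz.* Let $o^*$ maximize $p(o)$. For $o\ne o^*$ we have $p(o)\le\zeta$. Since $\sigma\ge n^{-m}$, this gives $\Phi_o(p)\le C\zeta^{m+1}$ and $\|\nabla\Phi_o(p)\|\le C\zeta^m$. Because $\sum_o\Phi_o=1$,
$$d(p,\delta_{o^*})\le C\zeta^{m+1},\qquad\|D\Phi(p)\|\le C\zeta^m.$$

The function $u=f_{\mathcal Q}-\Lambda_{\mathcal Q}$ is $C$-Lipschitz for $d$ and vanishes at all point masses. Hence $|u|\le C\zeta^{m+1}$. Along any unit-speed segment, $u$ is Lipschitz and $|u'|\le C\zeta^m$ almost everywhere. Away from the point masses, (11) gives
$$|(u/\eta)'|\le\frac{C\zeta^m}{\zeta^m}+\frac{C\zeta^{m+1}\zeta^{m-1}}{\zeta^{2m}}\le C$$
almost everywhere on the segment. Also $|u/\eta|\le C\zeta$, so the quotient is continuous at the point masses. Therefore $R_{\mathcal Q}$ is bounded by $C$ and $C$-Lipschitz on $\Delta$ for the Euclidean norm.

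*Payments.* Lemma A.1 and the inequality $N_{k-1}\ge2^{(k-1)/\beta}$ give the stated bound on $|S_{\mathcal Q}|$.

*Expectation.* Step 1 stops with value $o$ with probability
$$\sum_{i<m}(1-\sigma)^ip(o)^{m+1}=(1-\eta)\Phi_o(p).$$
Step 2 is reached with probability $\eta$, which is zero if $p$ is a point mass.

If $p$ is not a point mass, increasing and decreasing pairs each have probability $(1-\|p\|^2)/2\ge\zeta/2>0$. Given that Step 2 is reached, it therefore ends almost surely, and $K=k$ with probability $2^{-k-1}$. The sample in Step 3 is independent of the earlier outcomes. Lemma A.1 and (3) give
$$g_{\mathcal Q}=(1-\eta)\Lambda_{\mathcal Q}+\eta R_{\mathcal Q}=f_{\mathcal Q}.$$

*Stopping time.* Step 1 reads at most $m(m+1)$ outcomes. For an integer $t\ge1$, the probability of reaching Step 2 and reading more than $t$ pairs is at most
$$\eta\,(1-\zeta/2)^t\le C\zeta^me^{-\zeta t/2}\le Ct^{-m}\le Ct^{-\beta}.$$
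The probability that Step 3 reads more than $t$ outcomes is at most $\sum_{k:N_k>t}2^{-k-1}\le Ct^{-\beta}$. A union bound completes the proof. ∎

### C.3 Proof of Theorem 4.3

Take $\beta=1/2$. Proposition 4.2 gives the tail bound and $|S_{\mathcal Q}|\le C$. Replace the payment by $(S_{\mathcal Q}+C)/(2C)$. Lemma 4.1 gives strict propriety.

For a fixed stopped sequence, the payment is an affine function of finitely many values of $f_{\mathcal Q}$, with coefficients independent of $\mathcal Q$. Each of these values is continuous in $\mathcal Q$. ∎

### C.4 Proof of Proposition 4.4

Suppose that such a rule exists, and let $\mathcal P$ be a credal set that is not a singleton. Both $g_{\mathcal P}$ and $1-g_{\mathcal P}$ are countable sums of polynomials that are nonnegative on $\Delta$. Both are therefore lower semicontinuous, so $g_{\mathcal P}$ is continuous.

Let $y$ maximize $g_{\mathcal P}$ on $\mathcal P$. Strict propriety for the belief $\{y\}$ gives $g_{\{y\}}(y)>g_{\mathcal P}(y)$. Under the belief $\mathcal P$ and index $\alpha$, the report $\{y\}$ is worth at least $(1-\alpha)g_{\{y\}}(y)$. The honest report is worth at most $g_{\mathcal P}(y)$. For small $\alpha$, the lie is better. ∎

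### C.5 Proof of Theorem 4.5

Start from Section 4.2 with $\alpha=1$ and $\beta=1/2$. For a credal set $\mathcal Q$ and a sample of size $N=4^k$, define
$$\chi_k=\mathbf 1\{\operatorname{dist}(\hat p_{[N]},\mathcal Q)>3N^{-1/4}\},\qquad\psi_k(p)=\mathbb E_p\chi_k,\qquad\psi=\sum_k\psi_k,$$
where $\operatorname{dist}$ is Euclidean. If $p\notin\mathcal Q$, then $\psi_k(p)\to1$, so $\psi(p)=\infty$.

Now let $p\in\mathcal Q$. Hoeffding's inequality, applied to each coordinate, gives
$$\mathbb P_p(\|\hat p_{[N]}-p\|>N^{-1/4})\le\theta_k:=2n\exp(-2^{k+1}/n).$$
Changing one outcome moves $\hat p_{[N]}$ by at most $\sqrt2/N\le2N^{-1/4}$. Hence $\mathbb E_p\chi_k(o,o_2,\dots,o_N)\le\theta_k$ for every fixed $o$. It follows that $\psi_k(p)\le\theta_k$. By the symmetry of $\chi_k$, for every unit vector $v$,
$$|\partial_v\psi_k(p)|=N\Big|\sum_ov(o)\,\mathbb E_p\chi_k(o,o_2,\dots,o_N)\Big|\le\sqrt n\,4^k\theta_k.$$
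Both bounds are summable in $k$. Since $\mathcal Q$ is convex, $\psi$ is bounded and Lipschitz on $\mathcal Q$, with constants depending only on $n$. Let $\tilde\psi$ be $\psi$ composed with the Euclidean projection onto $\mathcal Q$. It is bounded and Lipschitz on $\Delta$ with the same constants.

Change the payment in Step 3 to
$$2^{K+1}\big(D_K^{R_{\mathcal Q}+\tilde\psi}-\chi_K\big).$$
This is real and, by Lemma A.1, uniformly bounded above. At point masses the expected payment is still $f_{\mathcal Q}$. Elsewhere it is $f_{\mathcal Q}+\eta(\tilde\psi-\psi)$. Thus $g_{\mathcal Q}=f_{\mathcal Q}$ on $\mathcal Q$ and at the point masses, and $g_{\mathcal Q}=-\infty$ at all other points.

Let $\mathcal P\ne\mathcal Q$ be credal sets. The honest report is worth $w(\mathcal P)/2$. There are three cases.

- If $\mathcal P=\{p\}$, then $g_{\mathcal Q}(p)\le f_{\mathcal Q}(p)<f_{\mathcal P}(p)$ by Lemma 4.1.
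- If $\mathcal P\subsetneq\mathcal Q$, then $g_{\mathcal Q}$ is constant on $\mathcal P$, with value $w(\mathcal Q)/2<w(\mathcal P)/2$.
- Otherwise $\mathcal P$ is a convex set with more than one point, and $\mathcal P\setminus\mathcal Q$ is nonempty and relatively open in it. This remains true after the finitely many point masses are removed. Sensitivity gives $\rho_{\mathcal P}[g_{\mathcal Q}]=-\infty$. ∎

### C.6 Proof of Proposition 4.6

We use two standard facts about a separable metric space (Parthasarathy, 1967, Section II.6). Its Borel probability measures form a separable metrizable space in the weak topology. There are also continuous functions $h_j:\mathcal O\to[-1,1]$, $j\ge1$, such that a sequence $p_i$ converges weakly to $p$ exactly when $\int h_j\,dp_i\to\int h_j\,dp$ for all $j$.

Put $\varphi=(2^{-j}h_j)_j$, a map into the unit ball of $\ell^2$. Then $d(p,q)=\|\bar\varphi(p)-\bar\varphi(q)\|$ is a bounded metric for the weak topology. Let $\nu$ give positive mass to every point of a countable dense set of measures. The proof of Lemma 4.1 applies without change.

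The function $F(y)=\frac\alpha2w(\mathcal Q)-\operatorname{dist}(y,\bar\varphi(\mathcal Q))$ is $1$-Lipschitz and bounded by $3$ on the unit ball, and $F(\bar\varphi(p))=f_{\mathcal Q}(p)$. Use the coin to draw $K$ as in Lemma A.1. Read $N_K=4^K$ outcomes and pay $2^{K+1}D_K^F$. This payment has expectation $f_{\mathcal Q}(p)$ and absolute value at most $6$, and $\mathbb P(4^K>t)\le t^{-1/2}$. Rescale it to $[0,1]$ and apply Lemma 4.1. ∎

## D Proof of Results in Section 5

### D.1 Proof of Theorem 5.1

In this proof, a *polygon* is the convex hull of a nonempty finite subset of $\mathbb D$. Points and segments count as polygons. We consider only polygons as beliefs and reports.

Suppose that (5) fails, or that payments lie in $[0,1]$ and (6) fails. By (7), one of the following holds:
$$\text{(a) }\ \sup_{\mathcal Q,p}\sum_k\mu_{\mathcal Q,k}(p)<\infty;\qquad\text{(b) }\ \sup_{\mathcal Q}M_{\mathcal Q,k}\text{ is finite for each }k\text{ and tends to }0.$$
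In either case $M:=\sup_{\mathcal Q,k}M_{\mathcal Q,k}<\infty$. By (7) and Lemma A.2, the functions $g_{\mathcal Q}$ are bounded by $2M$ and have on $\mathbb D$ the common modulus of continuity
$$\omega(h)=\sum_{k\ge0}\min\big(e^{4n}Mh,\ 2^{1-k}M\big),$$
which tends to $0$ as $h\downarrow0$.

Write
$$V(\mathcal P,g)=W\big(\min_{\mathcal P}g,\max_{\mathcal P}g\big),\qquad G(\mathcal P)=V(\mathcal P,g_{\mathcal P})=\max_{\mathcal Q}V(\mathcal P,g_{\mathcal Q}).$$
The function $W$ is uniformly continuous on $\{-2M\le x\le y\le2M\}$. Hence the maps $\mathcal P\mapsto V(\mathcal P,g_{\mathcal Q})$ are equicontinuous for the Hausdorff metric, and $G$ is continuous.

**Lemma D.1 (An extremum near every vertex).** *Let $B$ be a two-dimensional polygon with vertices $z_1,\dots,z_r$, and let $\delta>0$. There are a polygon $\mathcal P\subseteq B$ and points $y_i\in\mathcal P$ with $\|y_i-z_i\|\le\delta$ such that each $y_i$ minimizes or maximizes $g_{\mathcal P}$ over $\mathcal P$.*

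*Proof.* For each $i$, choose an affine function $\lambda_i$ whose unique maximizer on $B$ is $z_i$. Normalize these functions so that $\lambda_i(z_i)=1$ and the caps $C_i=B\cap\{\lambda_i\ge0\}$ are pairwise disjoint, with diameter at most $\delta$. For $t\in(0,1)^r$, let
$$\mathcal P_t=\{z\in B:\lambda_i(z)\le t_i\text{ for all }i\}.$$
The map $t\mapsto\mathcal P_t$ is injective and continuous. Changing $t_i$ changes the polygon only inside $C_i$, and $\mathcal P_t\cap C_i=C_i\cap\{\lambda_i\le t_i\}$.

Fix $t$ and $i$. Let $g=g_{\mathcal P_t}$, and let $g^-$ and $g^+$ be its minimum and maximum on $\mathcal P_t$. Suppose that neither is attained in $\mathcal P_t\cap C_i$. The compact set
$$\{z\in C_i:g(z)\notin(g^-,g^+)\}$$
then lies in $\{\lambda_i>t_i+\varepsilon\}$ for some $\varepsilon>0$.

Let $t'\neq t$ differ from $t$ only in coordinate $i$, and by less than $\varepsilon$. The minimum and maximum of $g$ on $\mathcal P_{t'}$ are still $g^-$ and $g^+$. Strict propriety gives
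$$G(\mathcal P_{t'})>V(\mathcal P_{t'},g)=G(\mathcal P_t).$$
So $t$ is a strict local minimum of $t\mapsto G(\mathcal P_t)$ along coordinate $i$.

Let $E_i$ be the set of all $t$ with this last property. It is Borel because $t\mapsto G(\mathcal P_t)$ is continuous. A function of one real variable has at most countably many strict local minima, so $E_i$ has Lebesgue measure zero by Fubini's theorem. For any $t\notin\bigcup_iE_i$, the polygon $\mathcal P_t$ has the required property. ∎

Let $\mathcal G$ be the closure of $\{g_{\mathcal Q}\}$ in $C(\mathbb D)$. It is compact by the Arzelà–Ascoli theorem. By continuity of $W$,
$$V(\mathcal P,g)\le G(\mathcal P)\qquad\text{for all }g\in\mathcal G\text{ and all polygons }\mathcal P.\tag{12}$$

**Lemma D.2 (Flatness).** *For every nondegenerate segment $I\subset\operatorname{int}\mathbb D$, some $g\in\mathcal G$ equals $G(I)$ throughout $I$.*

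*Proof.* For small $\delta$, take a half-ellipse with base $I$ and height $\delta$. Choose points $z_1,\dots,z_r$ in order along its arc, starting and ending at the endpoints of $I$, with consecutive distances at most $\delta$. Let $B$ be their convex hull. Every point of $B$ is within $2\delta$ of a vertex.

Take $\mathcal P$ and $y_1,\dots,y_r$ from Lemma D.1. Consecutive points $y_i$ are within $3\delta$ of each other, and every point of $B$ is within $3\delta$ of some $y_i$. In particular, the Hausdorff distance between $\mathcal P$ and $I$ is at most $3\delta$.

We claim that
$$\max_{\mathcal P}g_{\mathcal P}-\min_{\mathcal P}g_{\mathcal P}\le\omega(3\delta).$$
If both extreme values occur among the $g_{\mathcal P}(y_i)$, they occur at some consecutive pair. If only one occurs, a point where the other is attained lies within $3\delta$ of some $y_i$. The claim follows in both cases.

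By (1), $G(\mathcal P)$ lies between the two extreme values. Hence $|g_{\mathcal P}-G(\mathcal P)|\le2\omega(3\delta)$ on $I$. Let $\delta\to0$, and use the continuity of $G$ and the compactness of $\mathcal G$. ∎

**Lemma D.3 (A kink).** *There are $g\in\mathcal G$, a point $p^*\in\operatorname{int}\mathbb D$, a unit vector $v$ parallel to $\mathbb D$, and constants $\kappa,h_0>0$ such that $\gamma(x)=g(p^*+xv)$ is constant on $[-h_0,0]$ and*
$$\min_{[0,h]}\gamma\le\gamma(0)-\kappa h\qquad\text{for }0<h\le h_0.$$

*Proof.* Identify an open diameter of $\mathbb D$ isometrically with a real interval. Choose $l<u$ in it, and let $y$ maximize $g_{[l,u]}$ on $[l,u]$. By (1) and strict propriety for the belief $\{y\}$,
$$G([l,u])\le g_{[l,u]}(y)<G(\{y\}).$$
So $G$ decreases strictly in at least one of the two steps $\{y\}\subseteq[l,y]\subseteq[l,u]$. Each step moves only one endpoint. After reversing the orientation if necessary, we obtain $s_-\le s_0<s_1$ such that $H(s)=G([s_-,s])$ satisfies $H(s_1)<H(s_0)$. By continuity we may assume $s_0>s_-$.

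Choose $\kappa>0$ with $H(s_1)+\kappa s_1<H(s_0)+\kappa s_0$. Let $s^*$ maximize $H(s)+\kappa s$ on $[s_0,s_1]$. Then $s^*<s_1$, and
$$H(s^*+h)\le H(s^*)-\kappa h\qquad\text{for }0<h\le s_1-s^*.$$
By Lemma D.2, some $g\in\mathcal G$ equals $H(s^*)$ on $[s_-,s^*]$. By (1) and (12),
$$\min_{[s_-,s^*+h]}g\le V([s_-,s^*+h],g)\le H(s^*)-\kappa h.$$
This minimum must be attained in $(s^*,s^*+h]$. Take $p^*=s^*$, let $v$ be the positive direction, and put $h_0=\min(s^*-s_-,\,s_1-s^*)$. ∎

*Completion of the proof.* Choose polygons $\mathcal Q_i$ such that $g_{\mathcal Q_i}\to g$ uniformly on $\mathbb D$, where $g$ is given by Lemma D.3. After passing to a diagonal subsequence, the limit
$$\varepsilon_k=\lim_i\mu_{\mathcal Q_i,k}(p^*)\in[0,M]$$
exists for every $k$. In case (a), Fatou's lemma gives $\sum_k\varepsilon_k<\infty$. In case (b), $\varepsilon_k\le\sup_{\mathcal Q}M_{\mathcal Q,k}$. In both cases $\varepsilon_k\to0$.

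For a function $F$ on $\mathbb D$, write
$$\nabla_x^2F=F(p^*+xv)+F(p^*-xv)-2F(p^*).$$
By Lemma D.3, for every large $j$ there is $x_j\in[0,2^{-j}]$ with
$$|\nabla_{x_j}^2g|\ge\kappa2^{-j}.\tag{13}$$

Fix an integer $J\ge1$. We bound $\nabla_{x_j}^2g_{\mathcal Q_i,k}$ in two ranges of $k$.

First let $k\le j+J$. By (8), the polynomial $z\mapsto g_{\mathcal Q_i,k}(p^*+zv)$ is bounded on the disc $|z|\le r_k:=2^{J+1-k}$ by
$$A_k=2^{-k}\sqrt{M\mu_{\mathcal Q_i,k}(p^*)}\,\exp(4n\,4^{J+1}).$$
We have $x_j/r_k\le2^{k-j-J-1}\le1/2$. Cauchy's bounds on the Taylor coefficients give
$$|\nabla_{x_j}^2g_{\mathcal Q_i,k}|\le2A_k\sum_{l\ge1}(x_j/r_k)^{2l}\le C_J\,2^{k-2j}\sqrt{\mu_{\mathcal Q_i,k}(p^*)},$$
where $C_J$ depends only on $J$, $n$ and $M$.

For $k>j+J$, inequality (7) gives $|\nabla_{x_j}^2g_{\mathcal Q_i,k}|\le4M2^{-k}$.

Sum over $k$, let $i\to\infty$, and compare with (13). This yields
$$\kappa\le C_J\sum_{k\le j+J}2^{k-j}\sqrt{\varepsilon_k}+4M2^{-J}.$$
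Since $\varepsilon_k\to0$, the sum tends to $0$ as $j\to\infty$. Hence $\kappa\le4M2^{-J}$ for every $J$, which contradicts $\kappa>0$. ∎

### D.2 Proof of Theorem 5.2

*1 ⇒ 2.* If $a=\infty$, then $b<1/2$, and the rule of Theorem 4.3 has finite $(a,b)$-cost.

If $a<\infty$, choose $\beta>b$ with $1/a+1/(2\beta)>1$, and use the rule of Section 4.2. It is strictly proper by Lemma 4.1 and Proposition 4.2. Its tail bound $Ct^{-\beta}$ gives a uniform bound on $\mathbb E_p\tau^b$. Moreover,
$$\mathbb E_p|S_{\mathcal Q}|^a\le C^a\Big(1+\sum_{k\ge0}2^{-k-1}\,2^{ka(1-1/(2\beta))}\Big)<\infty,$$
because $a(1-1/(2\beta))<1$.

*2 ⇒ 3.* The maxmin rule is both $\alpha$-cautious and range-based.

*3 ⇒ 1.* Suppose that $1/a+1/(2b)\le1$. Hölder's inequality gives
$$\mathbb E_p\big[|S_{\mathcal Q}|\sqrt{\tau_{\mathcal Q}}\big]\le\|S_{\mathcal Q}\|_{L^a(\mathbb P_p)}\big(\mathbb E_p\tau_{\mathcal Q}^b\big)^{1/(2b)}.$$
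The right side is bounded uniformly in $\mathcal Q$ and $p$, which contradicts (5). ∎
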